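# Exact Primal-Dual Sparsity for Extreme Classification

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Primal-dual sparse methods for extreme classification rest on a hypothesis: the optimal classifier of a rare class uses few features and few examples. Existing results either assume that one of these counts is small or apply to approximate solutions. We prove the hypothesis for exact solutions in two models of data.

For any bounded $N\times D$ matrix perturbed by Gaussian noise of small standard deviation $\sigma$, the $\ell_1$-regularized classifier of a class with $n$ positive examples has $O(n\log N\log D/\sigma^2)$ non-zero weights. This holds simultaneously for all labelings, all regularization strengths and all the usual convex losses, separable or not. For the hinge loss, every vertex of the dual polytope is equally sparse, and a rare class can be trained exactly without reading most of the matrix. For Gaussian data with arbitrary covariance, the maximum $\ell_1$-margin classifier has $O(n\log^2(ND))$ non-zero weights and support vectors, whatever the condition number. Both bounds are tight up to constant factors.

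## KEYWORDS

Extreme Classification, Support Vectors, Smoothed Analysis, Sparse Optimization.

## 1 INTRODUCTION

A linear model for $K$ classes, trained on $N$ examples with $D$ features, has $KD$ primal and $KN$ dual variables. In extreme classification, $K$, $N$ and $D$ can each reach hundreds of thousands. The number of positive labels, however, is only $Nk_p$, where the average number $k_p$ of labels per example is small. Low-rank and tree methods reduce the cost by restricting the model. Sparse methods [3, 20, 21] rely instead on the premise that most variables of the linear model are not needed.

**Primal and Dual Sparsity.** PD-Sparse [20] showed that, for the max-margin loss, few active labels imply few non-zero weights. PPDSparse [21] proved the analogous fact for the one-versus-all hinge loss. Its authors point out three shortcomings of that result:

1. Nothing bounds the number of support vectors.
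2. It says nothing about the iterates of an algorithm.
3. It does not cover an added $\ell_2$ penalty.

They therefore bound the $\ell_1$ norms of both solutions by the number $n$ of positive examples. This yields approximations with $O(n^2/(\lambda^2\delta^2))$ weights and $O(n^2/\epsilon)$ dual variables, where $\lambda$ is the regularization strength and $\delta,\epsilon$ are errors. These bounds are quadratic in $n$ and diverge as $\lambda$, $\delta$ or $\epsilon$ tends to zero.

**Counting Support Vectors.** Known exact counts mostly point the other way. Under label noise, a constant fraction of the examples are support vectors [18]. For the $\ell_2$ margin in high dimension, all of them can be [1, 9]. Sharp analyses of the $\ell_1$ margin treat proportional asymptotics [10] or prediction error for isotropic features [19]. The theory of imbalanced SVMs in [12] is also asymptotic. To our knowledge, none of this work bounds exact sparsity by the number of positives.

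We ask: *is the exact optimum for a class with $n$ positives of size about $n$, however many negatives and features there are?* In the worst case it is not (Section 2.2). We show that it is, up to logarithms, under Gaussian randomness in the data. Our contributions are as follows:

- For smoothed data, a class has $O(n\log N\log D/\sigma^2)$ non-zero weights, for every $\lambda>0$ (Theorem 3.2). The whole model thus has size nearly linear in $Nk_p$, with no dependence on $K$. A similar bound covers the elastic net.
- The same bound holds for the dual variables at every vertex of the dual polytope (Theorem 3.3). With a bias term, this also proves the dual sparsity that PD-Sparse relies on. These two theorems address all three shortcomings above.
- For correlated Gaussian data, the maximum-margin classifier has size $O(n\log^2(ND))$, with no incoherence or eigenvalue assumption (Theorem 3.4).
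- Both bounds are optimal, logarithms included (Theorem 3.5).
- On smoothed data, the exact hinge-loss classifier can be found with $(N+D)\,\mathrm{poly}(n,1/\sigma,\log ND)$ operations and some small auxiliary programs (Theorem 4.1).

The first proof uses Maurey's sampling method with a union bound, as in the margin theory of boosting [16]. It also uses the Gaussian hazard-rate argument behind anti-concentration of maxima. Near-ties in one fixed Gaussian vector are studied in [5, 15], whereas we need a bound for all dual vectors at once. The second proof counts optimal bases by integration, in the tradition of counting equilibria of random games [13].

## 2 PROBLEM SETUP AND BACKGROUND

The matrix $X\in\mathbb R^{N\times D}$ has rows $x_i$ and columns $X_j$, with $N,D\ge3$. The labels are $y_i\in\{\pm1\}^K$, and both signs occur in every class and in every example. Class $k$ has $n_k$ positives, so $\sum_kn_k=Nk_p$. When discussing one class we drop $k$ and write $P$ for its set of positives.

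The letters $C,c$ denote positive absolute constants that may change from line to line. We write $\Phi$ for the standard normal distribution function, $\bar\Phi=1-\Phi$, and $\varphi_D$ for the standard normal density on $\mathbb R^D$. We use the standard hazard bound

$$\varphi_1(x)\le(1+x_+)\,\bar\Phi(x).\tag{1}$$

For $\lambda>0$ and $\tau\ge0$, consider the problem

$$\min_{W,\,b}\ \sum_{i=1}^NL(W^Tx_i+b,\,y_i)+\sum_{k=1}^K\Big(\lambda\|w_k\|_1+\frac\tau2\|w_k\|_2^2\Big),\tag{2}$$

in which the bias is not penalized. Call $L(z,y)$ *admissible* if it is finite and convex in $z$, non-increasing in $z_k$ when $y_k=1$, and non-decreasing in $z_k$ when $y_k=-1$. The separable hinge, squared hinge and logistic losses are admissible. So are the multiclass softmax loss and the max-margin loss $\max_{y_p=1,\,y_q=-1}(1+z_q-z_p)_+$ of [20].

Suppose that a class is linearly separable, $\tau=0$ and $\lambda$ is small enough. Then the hinge loss gives the maximum $\ell_1$-margin problem

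$$\min_{w,\,b}\ \|w\|_1\quad\text{s.t.}\quad y_i(\langle w,x_i\rangle+b)\ge1\ \text{ for all } i.\tag{3}$$

After scaling to $\|w\|_1=1$, its solutions are the maximizers of

$$\operatorname{gap}(w)=\min_{i\in P}\langle w,x_i\rangle-\max_{i\notin P}\langle w,x_i\rangle .$$

A *support vector* is an example with $y_i(\langle w,x_i\rangle+b)\le1$.

### 2.1 Primal & Dual Sparsity

The use of the bias to control the dual variables comes from [21]. We need a form of it that is independent of scale.

**Lemma 2.1.** *Let $L$ be admissible. For every minimizer of (2) and every class, there is $\alpha\in\mathbb R^N$ with*

$$y_i\alpha_i\ge0,\qquad \sum_i\alpha_i=0,\qquad X^T\alpha\in\lambda\,\partial\|w\|_1+\tau w.\tag{4}$$

*The same holds for (3), with $\lambda=1$, $\tau=0$ and $\alpha$ supported on the support vectors. The first two conditions in (4) imply*

$$\|\alpha\|_1\le2\sqrt n\,\|\alpha\|_2.\tag{5}$$

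*Proof.* These are the optimality conditions, with $-\alpha_i$ the relevant coordinate of a subgradient of the $i$-th loss. Monotonicity gives the signs, and optimality in $b$ gives the zero sum. For (3), use the Lagrange multipliers. Finally, $\|\alpha\|_1=2\sum_{i\in P}\alpha_i\le2\sqrt n\|\alpha\|_2$. □

The ratio $\|\alpha\|_1^2/\|\alpha\|_2^2$ is called the numerical sparsity of $\alpha$ [11]. By (5) it is at most $4n$, although $\alpha$ may have no zero entry. The next lemma is the general position argument of [21].

**Lemma 2.2.** *If $X$ has a density, then almost surely the following hold for all labelings.*

*(a) If $w\ne0$, at most $nnz(w)+1$ examples satisfy $\langle w,x_i\rangle+b=y_i$.*

*(b) Every solution of (3) has exactly $nnz(w)+1$ support vectors.*

*Proof.* Let $T=\operatorname{supp}w$ and $s=|T|$. There are finitely many supports and sign patterns, so we may fix them.

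Suppose the equation in (a) holds on a set $E$ of size $s+2$. If $y_E$ is not constant, the square matrix $[X_{E,T},\mathbf 1,y_E]$ is singular. If $y_E$ is constant, $[X_{E,T},\mathbf 1]$ has dependent columns. Both events have probability zero.

For (b), suppose there are at most $s$ support vectors. By (4), $\operatorname{sign}(w_T)$ then lies in the span of at most $s-1$ differences of rows of $X_{\cdot,T}$. This also has probability zero. □

### 2.2 Two Models of Data

Some assumption on $X$ is necessary. Let $X$ be a Hadamard matrix of order $N=D$ with first column $\mathbf 1$, and let each row be its own class. Row $x_k$ minus the mean of the other rows is $\frac N{N-1}(x_k-e_1)$. Hence $\operatorname{gap}(w)\le\frac N{N-1}$ when $\|w\|_1=1$. Equality requires $w_1=0$ and a tie among all negatives, and it holds only for $w=(x_k-e_1)/(N-1)$. Every class therefore has one positive, $D-1$ non-zero weights and $N$ support vectors.

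**Smoothed model.** As in [17], $X=M+\sigma G$, where $M\in[-1,1]^{N\times D}$ is arbitrary and $G$ has independent standard normal entries. Put

$$B=1+3\sigma\sqrt{\ln ND},\qquad \Lambda=(B/\sigma)^2\ln N\ln D .$$

For $\sigma\le1/\sqrt{\ln ND}$ we have $\Lambda\le16\ln N\ln D/\sigma^2$.

**Correlated model.** Here $x_i=\Sigma^{1/2}(\mu_i+g_i)$. The matrix $\Sigma$ is positive definite and otherwise arbitrary, the $g_i\sim\mathcal N(0,I_D)$ are independent, and the $\mu_i$ are fixed with $\|\mu_i\|_2\le R$. This includes Gaussian mixtures with a shared covariance and any number of components. Put $\ell=R+\sqrt{\ln ND}$.

In both models the labels may be chosen after seeing $X$.

## 3 FORMULATION: EXACT SPARSITY FROM POSITIVE EXAMPLES

### 3.1 Primal Sparsity: Smoothed Data

Define $c_\alpha(t)=\#\{j:|\langle\alpha,X_j\rangle|\ge t\}$. By (4), $nnz(w)\le c_\alpha(\lambda)$. When $\tau=0$ no feature exceeds the level $\lambda$, so the active features are tied for the maximum. The following theorem bounds such ties for all $\alpha$ at once.

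**Theorem 3.1.** *In the smoothed model, with probability at least $1-1/(ND)$, every $\alpha\ne0$ and every $t\in\mathbb R$ satisfy*

$$c_\alpha(t)\le C\,c_\alpha(t+\delta_\alpha)+C\Lambda\,\frac{\|\alpha\|_1^2}{\|\alpha\|_2^2},\qquad\text{where }\ \delta_\alpha=\frac{\sigma\|\alpha\|_2}{C\sqrt{\ln D}} .$$

*Proof.* Let $\omega=\sqrt{2\ln D}$.

*Step 1: one feature.* If $x\le\omega+1$, then (1) gives $\bar\Phi(x-1/\omega)\le e^3\bar\Phi(x)$. If $x>\omega+1$, then $\bar\Phi(x-1/\omega)\le\bar\Phi(\omega)\le1/(2D)$. Apply this to both tails of the Gaussian variable $\langle\beta,X_j\rangle$ and sum over $j$. For fixed $\beta\neq0$, $t>0$ and $0\le a\le\sigma\|\beta\|_2/\omega$, we get

$$\mathbb E\,c_\beta(t-a)\le e^3\,\mathbb E\,c_\beta(t)+1.\tag{6}$$

*Step 2: a net.* For $m\ge1$, put $d_m=B/\sqrt m$ and $u_m=3m\ln(2N)$. Let $\mathcal N_m$ be the set of averages $\beta$ of $m$ signed coordinate vectors that satisfy $\sigma\|\beta\|_2\ge16\omega d_m$. It has at most $(2N)^m$ elements, and it is empty unless $m\ge256\ln ND$.

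We claim that, with the stated probability, $\max|X_{ij}|\le B$ and

$$c_\beta((k-16)d_m)\le81\,c_\beta(kd_m)+84\,u_m\quad\text{for all }m,\ \beta\in\mathcal N_m,\ k\in\mathbb Z.\tag{7}$$

The bound on the entries fails with probability at most $1/(2ND)$. When it holds, (7) is trivial unless $1\le k\le2\sqrt m$.

A sum $Y$ of independent Bernoulli variables satisfies each of $Y\le2\mathbb EY+u$ and $\mathbb EY\le2(Y+u)$ with probability at least $1-e^{-u}$. The columns of $X$ are independent, so both counts in (7) are such sums. Together with (6), this gives (7) for one triple $(m,\beta,k)$, except with probability $2e^{-u_m}$. The total failure probability is at most

$$\sum_{m\ge256\ln ND}4\sqrt m\,(2N)^{-2m}\le\frac1{2ND}.$$

This proves the claim. From now on, $X$ is a fixed matrix that satisfies it.

*Step 3: choosing a level.* Scale so that $\|\alpha\|_1=1$, and put

$$m=\big\lceil\big(32\omega B/(\sigma\|\alpha\|_2)\big)^2\big\rceil,\qquad d=d_m .$$

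Then $\sigma\|\alpha\|_2/(48\omega)\le d\le\sigma\|\alpha\|_2/(32\omega)$. In particular $d\ge\delta_\alpha$, and $u_m\le C\Lambda/\|\alpha\|_2^2$.

Let $k_0=\lceil t/d\rceil+1$ and $Q_0=c_\alpha(k_0d)\le c_\alpha(t+\delta_\alpha)$. Let $k_*$ maximize $2^kc_\alpha(kd)$ over the integers $k\le k_0$, and put $Q=c_\alpha(k_*d)>0$. Then

$$c_\alpha(kd)\le2^{k_*-k}Q\quad\text{for all }k\le k_0.\tag{8}$$

Taking $k=k_0-2$ gives $c_\alpha(t)\le4Q$. It remains to bound $Q$.

*Step 4: sampling.* Draw $m$ independent indices $I$ with probabilities $|\alpha_I|$. Let $\beta$ be the average of the vectors $\operatorname{sign}(\alpha_I)e_I$. By Hoeffding's inequality, each $j$ satisfies

$$\Pr\big[|\langle\beta-\alpha,X_j\rangle|\ge rd\big]\le2e^{-r^2/2}.\tag{9}$$

We consider three events.

(i) The variable $\langle\beta,\alpha\rangle$ has mean $\|\alpha\|_2^2$ and variance at most $\|\alpha\|_2^2/m$. By Chebyshev's inequality, it is at least half its mean with probability at least $0.99$. In that case $\|\beta\|_2\ge\|\alpha\|_2/2$, so $\beta\in\mathcal N_m$.

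(ii) Apply (9) with $r=3$ to the $Q$ features counted by $c_\alpha(k_*d)$. By Markov's inequality, $c_\beta((k_*-3)d)\ge Q/2$ with probability at least $0.95$.

(iii) For each feature not counted in $Q_0$, let $r\ge0$ be the least integer with $|\langle\alpha,X_j\rangle|\ge(k_*+12-r)d$. By (8), at most $2^{r-12}Q$ features have a given $r$. By (9), each is counted in $c_\beta((k_*+13)d)$ with probability at most $2e^{-r^2/2}$. Since $\sum_{r\ge0}2^re^{-r^2/2}<3$,

$$\mathbb E\,c_\beta((k_*+13)d)\le Q_0+3\cdot2^{-11}Q .$$

With probability at least $1/2$, the count is at most twice this bound.

Some $\beta$ lies in all three events. For this $\beta$, inequality (7) with $k=k_*+13$ gives

$$Q/2\le162\,Q_0+Q/4+84\,u_m .$$

Hence $Q\le648\,Q_0+336\,u_m$, which proves the theorem. □

The choice of $k_*$ lets the sample be inaccurate on some features. Requiring accuracy on all of them would lose a further factor $\ln D$.

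**Theorem 3.2 (non-zero weights).** *On the event of Theorem 3.1, the following hold for every labeling, every $\lambda>0$ and every minimizer of (2).*

*(a) If $\tau=0$ and $L$ is admissible, then*

$$nnz(w_k)\le C\Lambda n_k\ \text{ for all }k,\qquad\text{and so}\qquad nnz(W)\le C\Lambda Nk_p .$$

*The same holds for the solutions of (3).*

*(b) If $\tau>0$ and $L$ is the separable hinge or squared hinge loss, then*

$$nnz(w_k)\le C\Lambda n_k+\frac{C\tau}{\lambda\sigma}\sqrt{n_k\ln D}.$$

*Proof.* Take $\alpha$ from Lemma 2.1. If $\alpha=0$, then $w=0$. Otherwise, Theorem 3.1 and (5) give

$$nnz(w)\le c_\alpha(\lambda)\le C\,c_\alpha(\lambda+\delta_\alpha)+4C\Lambda n .$$

In (a), the first term on the right vanishes.

In (b), a feature counted by that term has $\tau|w_j|\ge\delta_\alpha$, so $c_\alpha(\lambda+\delta_\alpha)\le\tau\|w\|_1/\delta_\alpha$. For these two losses, $\alpha$ is supported on the support vectors. Therefore

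$$\lambda\|w\|_1\le\langle w,X^T\alpha\rangle=\sum_i\alpha_i(\langle w,x_i\rangle+b)\le\|\alpha\|_1\le2\sqrt n\|\alpha\|_2 .$$

Substituting the value of $\delta_\alpha$ finishes the proof. □

Part (a) applies to the logistic and softmax losses, whose dual solutions are fully dense. Counting non-zero dual variables gives no useful bound for them.

### 3.2 Dual Sparsity: Smoothed Data

For the hinge loss with $\tau=0$, the dual problem of a class maximizes $\sum_iy_i\alpha_i$ over

$$\mathcal D=\Big\{\alpha:\ 0\le y_i\alpha_i\le1,\ \ \sum_i\alpha_i=0,\ \ \|X^T\alpha\|_\infty\le\lambda\Big\}.$$

For the max-margin loss, the dual variable is an $N\times K$ matrix. Each column satisfies the sign, sum and feature constraints of $\mathcal D$. Each row satisfies $\sum_k\alpha_{ik}=0$ and $\sum_{k:\,y_{ik}=1}\alpha_{ik}\le1$.

**Theorem 3.3 (non-zero dual variables).** *On the events of Theorem 3.1 and Lemma 2.2, the following hold for every labeling and every $\lambda>0$.*

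*(a) For the hinge loss and any $\tau\ge0$, a minimizer with $w\ne0$ has at most $nnz(w)+2n+1$ support vectors.*

*(b) Every point of $\mathcal D$ has at most $C\Lambda n$ tight feature constraints. Every vertex of $\mathcal D$ has at most $C\Lambda n$ non-zero entries.*

*(c) Every vertex of the max-margin dual polytope has at most $C\Lambda Nk_p$ non-zero entries.*

*Proof.* For the hinge loss, $\|\alpha\|_1=2\sum_{i\in P}\alpha_i\le2n$. So at most $2n$ entries have $|\alpha_i|=1$. These include all examples with margin below $1$, and Lemma 2.2(a) counts the examples with margin equal to $1$. This proves (a).

The first claim in (b) follows from Theorem 3.1 and (5), because $c_\alpha(\lambda+\delta_\alpha)=0$ for non-zero $\alpha\in\mathcal D$. The same argument applies to each column in (c).

At a vertex, the number of non-zero entries is at most the number of tight constraints other than sign constraints. In (b) this number is at most $2n+1+C\Lambda n$. In (c) it is at most $2N+K+C\Lambda\sum_kn_k$, and both $N$ and $K$ are at most $Nk_p$. □

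Thus every iterate of a dual simplex method is sparse, whatever its pivot rule. Under the max-margin loss, a basic dual solution uses $O(\Lambda k_p)$ labels per example on average.

### 3.3 Primal and Dual Sparsity: Correlated Data

The proof of Theorem 3.1 needs independent noise in each feature. With an ill-conditioned covariance, features can nearly coincide at arbitrarily fine scales, and a net cannot resolve their ties. We count optimal bases directly instead.

**Theorem 3.4.** *In the correlated model, the following holds with probability at least $1-1/(ND)$. For every labeling with $n$ positives, every solution of (3) has at most $Cn\ell^4$ non-zero weights and at most $Cn\ell^4$ support vectors.*

*Proof.* Let $G$ and $Z$ have rows $g_i$ and $z_i=\mu_i+g_i$. Fix a labeling and an integer $s\ge C_0n\ell^4$, where $C_0\ge2$ is a constant chosen at the end. We bound the probability that some solution has exactly $s$ non-zero weights. We write $f\preceq g$ for $f\le C^sg$, with $C$ independent of $C_0$, and $\Pi$ for orthogonal projections.

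*Step 1: optimality conditions.* Put $a_j=\Sigma^{1/2}e_j$ and $\|h\|_*=\max_j|\langle h,a_j\rangle|$. For $|T|=s$ and $\varepsilon\in\{\pm1\}^T$, define:

- $V$, the span of $\{a_j:j\in T\}$;
- $\nu\in V$, the unit vector for which the numbers $\varepsilon_j\langle\nu,a_j\rangle$, $j\in T$, are equal and positive;
- $U$, the set of unit vectors $\sum_{j\in T}c_j\varepsilon_ja_j$ with all $c_j>0$;
- $\mathcal H$, the set of $h\ne0$ with $\varepsilon_j\langle h,a_j\rangle=\|h\|_*$ for all $j\in T$.

The set $\mathcal H$ lies in $\mathbb R\nu+V^\perp$ and carries the Lebesgue measure of that space.

For a set $S$ of $s+1$ examples containing both labels, define:

- $H$, the space of vectors supported on $S$ with zero sum;
- $e$, the unit vector in the direction of $\Pi_Hy$;
- $\Gamma$, the set of unit vectors $\gamma\in H$ with $y_i\gamma_i\ge0$.

Every $\gamma\in\Gamma$ satisfies

$$\|\gamma\|_1\le2\sqrt n,\qquad\langle\gamma,e\rangle=\|\gamma\|_1/\|\Pi_Hy\|_2\ge1/\sqrt{s+1}.\tag{10}$$

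Take a solution $w$ with support $T$, signs $\varepsilon$ and support vectors $S$. Lemma 2.2 gives $|S|=s+1$. Normalize $\Sigma^{1/2}w$ and the dual vector $\alpha$ to obtain $u\in U$ and $\gamma\in\Gamma$. Put $h=Z^T\gamma$ and $\xi=Zu$. Then $\xi$ is constant on $S\cap P$, and for some $\theta\in\mathbb R$,

$$h\in\mathcal H,\qquad\xi_i=\theta\ \ (i\in S\setminus P),\qquad\xi_i\le\theta\ \ (i\notin S\cup P).\tag{11}$$

In particular, $(u,\gamma)$ is a zero of

$$F(u,\gamma)=\big(\Pi_{H\cap e^\perp}Zu,\ \ \Pi_{V\cap\nu^\perp}Z^T\gamma\big).$$

Both the domain $U\times\Gamma$ and the target of $F$ have dimension $2(s-1)$.

*Step 2: a typical event.* Let $G_{S,T}$ and $Z_{S,T}$ consist of the rows in $S$, projected onto $V$. The first is a standard Gaussian $(s+1)\times s$ matrix. Apply Gaussian concentration and a union bound over the at most $(ND)^{s+1}$ pairs $(S,T)$ of each size.

This gives an event $\mathcal T$ of probability at least $1-1/(2ND)$ that does not depend on the labeling. On $\mathcal T$, for all sizes $s$, both matrices have operator norm at most $C\sqrt s\,\ell$ and Frobenius norm at most $C(s+\sqrt s\,\ell)$. Also $|\langle z_i,\mu_{i'}\rangle|\le C\ell^2$ for all $i,i'$.

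Put $\mu_\gamma=\sum_i\gamma_i\mu_i$. On $\mathcal T$ our solution satisfies

$$|\langle h,u\rangle|,\ |\langle\gamma,Gu\rangle|\le C\sqrt s\,\ell,\qquad|\theta|\le C\ell,\qquad|\langle h,\mu_\gamma\rangle|\le Cs,\qquad\|Z_{S,T}\|_F\le Cs.\tag{12}$$

The bound on $\theta$ holds because at least $s/2$ entries of $Z_{S,T}u$ equal $\theta$. The bound on $\langle h,\mu_\gamma\rangle$ follows from (10).

Let $\chi$ be the indicator of (11) and (12). The Kac–Rice formula [2] gives

$$\mathbb E\sum_{F(u,\gamma)=0}\chi=\int_{U\times\Gamma}\mathbb E\big[\chi\,|\det dF|\ \big|\ F(u,\gamma)=0\big]\,p_{F(u,\gamma)}(0)\,du\,d\gamma.\tag{13}$$

Here $F(u,\gamma)$ is a surjective linear function of $Z$, as Step 4 shows. Formula (13) is therefore the coarea formula for the two projections of the manifold $\{F=0\}$, and it holds for any non-negative measurable weight [4, Ch. 13].

*Step 3: the determinant.* Let $A=\Pi_HZ|_V$, a map between $s$-dimensional spaces. At a zero with $\chi=1$, we have $Au=pe$ and $A^T\gamma=q\nu$, where $q>0$ and $p\langle\gamma,e\rangle=q\langle u,\nu\rangle>0$.

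The derivative $dF$ is block diagonal, with blocks $\Pi_{e^\perp}A|_{u^\perp}$ and $\Pi_{\nu^\perp}A^T|_{\gamma^\perp}$. Let $\Delta_1,\Delta_2$ be their absolute determinants. The matrix of $A$ is block triangular in orthonormal bases starting with $u$ and $e$, so $|\det A|=p\Delta_1$. Likewise $|\det A|=q\Delta_2$.

The AM–GM inequality gives $\Delta_1^2\le(\|A\|_F^2/(s-1))^{s-1}$. By (10) and (12),

$$|\det dF|=\Delta_1^2\,\frac{\langle u,\nu\rangle}{\langle\gamma,e\rangle}\preceq s^{s-1}\langle u,\nu\rangle.\tag{14}$$

*Step 4: the density.* Fix $(u,\gamma)$. The vector $h$ has law $\mathcal N(\mu_\gamma,I_D)$. It is independent of $\xi'=\Pi_{\gamma^\perp}\xi$, which has identity covariance on $\gamma^\perp\subset\mathbb R^N$. Moreover, $\xi=\xi'+\langle h,u\rangle\gamma$.

The second half of the equation $F=0$ confines $h$ to $\mathbb R\nu+V^\perp$. Given $h$, the first half leaves the coordinates of $\xi$ outside $S$ free. It confines $\xi_S$ to a line parallel to $\mathbf 1_S$, which $\theta$ parametrizes with speed $\sqrt{s+1}$. The map $\xi'\mapsto\Pi_{H\cap e^\perp}\xi'$ is onto, with normal Jacobian $\langle\gamma,e\rangle$.

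Write $\zeta=(Gu)_S$ and $\theta_i=\theta-\langle\mu_i,u\rangle$, so that $\zeta_i=\theta_i$ on $S\setminus P$. Using (10),

$$\mathbb E[\chi\mid F=0]\,p_F(0)\le(s+1)\iint\varphi_D(h-\mu_\gamma)\,e^{-\frac12\|\zeta-\langle\gamma,\zeta\rangle\gamma\|_2^2}\prod_{i\notin S\cup P}\Phi(\theta_i)\,d\theta\,dh .$$

The integral runs over those $h\in\mathcal H$ and $\theta$ that satisfy (12), with the Frobenius bound omitted.

Put $t=\sqrt s/\ell$. On this domain,

$$\varphi_D(h-\mu_\gamma)\preceq\varphi_D(h)=\varphi_D(h+tu)\,e^{t\langle h,u\rangle+t^2/2}\preceq\varphi_D(h+tu).$$

Next, $|\theta_i|\le C\ell$. Keeping only the coordinates in $S\setminus P$, and using (10) and (12), we get

$$\|\zeta-\langle\gamma,\zeta\rangle\gamma\|_2^2\ge\sum_{i\in S\setminus P}\theta_i^2-C\ell^2\sqrt{ns}\ge\sum_{i\in S\setminus P}\theta_i^2-Cs .$$

By (1), $e^{-\theta_i^2/2}\le C\ell\,\bar\Phi(\theta_i)$. Hence

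$$\mathbb E[\chi\mid F=0]\,p_F(0)\preceq\ell^{s}\int_{\mathcal H}\varphi_D(h+tu)\,dh\int_{|\theta|\le C\ell}\ \prod_{i\in S\setminus P}\bar\Phi(\theta_i)\prod_{i\notin S\cup P}\Phi(\theta_i)\,d\theta.\tag{15}$$

*Step 5: summing over examples.* The right sides of (14) and (15) do not involve $\gamma$. The set $\Gamma$ is the radial projection of a product of two standard simplices, one for each label. This product has volume at most $(s+1)2^{s-1}/(s-1)!$, and its points have norm at least $1/\sqrt n$. Thus

$$\operatorname{vol}\Gamma\preceq(\sqrt n/s)^{s-1}.$$

For fixed $u$ and $\theta$, the products in (15) are probabilities of disjoint events as $S\setminus P$ varies. They therefore sum to at most $1$. There are at most $2^n\le2^s$ choices of $S\cap P$, and $\ell\le s$. So the sum of (13) over $S$ is

$$\preceq(\ell\sqrt n)^{s-1}\int_U\int_{\mathcal H}\langle u,\nu\rangle\,\varphi_D(h+tu)\,dh\,du.\tag{16}$$

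*Step 6: summing over features.* The map $(u,h)\mapsto x=h+tu$ from $U\times\mathcal H$ to $\mathbb R^D$ has Jacobian $t^{s-1}\langle u,\nu\rangle$. We claim that it is injective, even across different $(T,\varepsilon)$.

The vector $u$ is an outer normal at $h$ to the $\|\cdot\|_*$-ball of radius $\|h\|_*$. So $h$ is the point of that ball nearest to $x$, at Euclidean distance $t$. While positive, the distance from $x$ to such a ball decreases strictly with the radius. Hence $x$ determines the radius, then $h$, and then $u$. It also determines $(T,\varepsilon)$, since the $a_j$ are linearly independent. Therefore

$$\sum_{T,\varepsilon}\int_U\int_{\mathcal H}t^{s-1}\langle u,\nu\rangle\,\varphi_D(h+tu)\,dh\,du\le1 .$$

This inequality removes all dependence on $\Sigma$.

Combine it with (16) and $t=\sqrt s/\ell$. The probability that $\mathcal T$ holds and some solution has $s$ non-zero weights is at most

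$$C^s\big(\ell^2\sqrt{n/s}\big)^{s-1}\le e^{-s},$$

provided $C_0$ is large. Summing over $s$ and over all labelings gives at most $\sum_{n\ge1}2N^ne^{-C_0n\ell^4}\le1/(2ND)$. Lemma 2.2(b) then bounds the number of support vectors. □

### 3.4 Matching Lower Bounds

**Theorem 3.5.** *Let $N\to\infty$ with $\sqrt N\le D\le N^2$, $0<\sigma\le1$ and*

$$s_1:=n\ln N\ln D/\sigma^2\le N^{1/8}.$$

*Let the entries of $X$ be independent, and let those in the $n$ positive rows have law $\mathcal N(0,\sigma^2)$. For the negative rows, assume either that*

*(a) each entry is a uniform sign plus independent $\mathcal N(0,\sigma^2)$ noise, or that*

*(b) $\sigma=1$ and each entry has law $\mathcal N(0,1)$.*

*Then, with probability tending to $1$, problem (3) is feasible, and every solution has at least $cs_1$ non-zero weights and at least $cs_1$ support vectors.*

*Proof.* All estimates below hold with probability tending to $1$. Put $\rho=\sigma/\sqrt n$. The mean of the positives is $\rho h$, where $h\sim\mathcal N(0,I_D)$. Define $\theta$ by $\Pr[|h_j|\ge\theta]=s_1/D$. Then $\theta\asymp\sqrt{\ln D}$ and $\sqrt{\ln N/s_1}\asymp\rho/\theta$.

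*A classifier with a large gap.* The set $J=\{j:|h_j|\ge\theta\}$ has at least $s_1/2$ elements. Let $w^\circ=\operatorname{sign}(h_J)/|J|$. The negatives and the centered positives $x_i-\rho h$ are independent of $h$, and each has independent centered sub-Gaussian coordinates. Hence, for a constant $C_1$,

$$\operatorname{gap}(w^\circ)\ge\rho\theta-C\sqrt{\ln N/s_1}\ge\rho\theta'>0,\qquad\text{where }\theta'=\theta-C_1/\theta .$$

In particular, (3) is feasible.

*Sparse classifiers have a smaller gap.* Let $\eta\in(0,1)$ be a small constant. Let $\|w\|_1=1$, with support $T$ of size at most $\eta s_1$. Define $v_j=\rho\operatorname{sign}(h_j)(|h_j|-\theta')_+$. Then

$$\min_{i\in P}\langle w,x_i\rangle\le\rho\langle h,w\rangle\le\rho\theta'+\langle v_T,w\rangle.\tag{17}$$

Put $Y_j=\theta(|h_j|-\theta)$, so that $|v_j|=(\rho/\theta)(Y_j+C_1)_+$. For $x\ge0$ we have $\Pr[Y_j\ge x]\le(s_1/D)e^{-x}$. It follows that $\max_jY_j\le2\ln s_1$. Since $\rho\ln s_1=O(\ln\ln N)$, we obtain $\|v\|_\infty\to0$.

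The sum $\sum_j(Y_j-\ln(1/\eta))_+^2$ has mean at most $2\eta s_1$ and variance at most $24\eta s_1$. It is therefore at most $3\eta s_1$. So, uniformly in $T$,

$$\|v_T\|_2^2\le(\rho/\theta)^2\,\eta s_1\big(2(C_1+\ln(1/\eta))^2+6\big)\le C\eta\ln^2(e/\eta)\ln N .$$

Let $\kappa(w,r)=\max\{\langle v',w\rangle:\|v'\|_\infty\le1,\ \|v'\|_2\le r\}$. Montgomery-Smith [14] proved that there is a constant $c_0>0$ such that a uniform sign vector $x$ satisfies

$$\Pr[\langle x,w\rangle\ge c_0\kappa(w,r)]\ge c_0e^{-r^2/c_0}\quad\text{for all }w\text{ and }r>0 .$$

After decreasing $c_0$, this also holds for a negative example. In case (a), symmetric noise costs a factor $1/2$. In case (b), use $\kappa(w,r)\le r\|w\|_2$.

Take $r^2=(c_0/4)\ln N$, so that each of these halfspaces has probability at least $c_0N^{-1/4}$. Halfspaces with at most $s_1$ non-zero coefficients have VC dimension $O(s_1\ln D)$. By the $\epsilon$-net theorem [8], a sample of size $O(N^{1/4}s_1\ln^2N)=o(N)$ meets every such halfspace of that probability. Thus, for all our $w$ at once,

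$$\max_{i\notin P}\langle w,x_i\rangle\ge c_0\kappa(w,r)>0 .$$

For small $\eta$, the vector $2v_T/c_0$ is feasible in the definition of $\kappa(w,r)$. Hence $\langle v_T,w\rangle\le c_0\kappa(w,r)/2$. Now (17) gives $\operatorname{gap}(w)<\rho\theta'$, so $w$ is not optimal. Lemma 2.2(b) gives the bound on support vectors. □

Fixing a suitable choice of signs in case (a) gives an instance of the smoothed model. So Theorems 3.2(a) and 3.3(b) are tight for $\sigma\le1/\sqrt{\ln ND}$ in this range of parameters. Case (b) is the correlated model with $\Sigma=I$ and $R=0$, so Theorem 3.4 is tight as well.

## 4 ALGORITHM

Removing negatives from the training set restricts the dual to a face of $\mathcal D$. Theorem 3.3 therefore applies to every such subproblem. This lets us run Clarkson's sampling algorithm [6] as though the dimension were $O(\Lambda n)$.

Consider one class, with the hinge loss and $\tau=0$. Let $s=\lceil C\Lambda n\rceil$ be the bound in Theorem 3.3(b), and let $q=2s+1$. For a set $\mathcal A$ of negatives, let $f_{\mathcal A}$ be the objective on the examples $P\cup\mathcal A$.

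**Algorithm 1** Exact Active-Set Method

0. Give every negative example multiplicity $1$.
1. Draw $6q^2$ negatives from this multiset, or all of them if there are fewer. Call the resulting set $\mathcal A$.
2. Solve the dual of $f_{\mathcal A}$, and let $T$ be its set of tight features.
3. Using only the features in $T$, find the minimizer $(w,b)$ of $f_{\mathcal A}$ of least Euclidean norm.
4. Find the negatives outside $\mathcal A$ with positive loss. If there are none, return $(w,b)$.
5. If they hold at most a fraction $1/(3q)$ of the total multiplicity, double their multiplicities. Go to Step 1.

**Theorem 4.1.** *On the event of Theorem 3.1, for every labeling and every $\lambda>0$, Algorithm 1 returns an exact minimizer. In expectation it uses $(N+D)\,\mathrm{poly}(s)$ entry reads and arithmetic operations, and it solves $\mathrm{poly}(s)$ linear or convex quadratic programs of size $\mathrm{poly}(s)$.*

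*Proof.* Let $\psi(\mathcal A)$ be the pair consisting of $\min f_{\mathcal A}$ and the least norm of a minimizer, ordered lexicographically. Losses are non-negative, so $\psi$ is monotone. For $\mathcal A\subseteq\mathcal A'$, equality holds exactly when the least-norm minimizer for $\mathcal A$ has zero loss on $\mathcal A'\setminus\mathcal A$. The two least-norm minimizers then coincide. Hence $\psi$ defines an LP-type problem, and Step 4 is its violation test.

We next show that its combinatorial dimension is at most $q$. Given $\mathcal A$, take an optimal dual vertex, and let $S$ be the set of negatives in its support. By Theorem 3.3(b), $|S|\le s$ and at most $s$ features are tight. By duality, $\min f_S=\min f_{\mathcal A}$, and every minimizer of $f_S$ is supported on the tight features.

The minimizers of $f_{\mathcal A}$ are thus obtained from those of $f_S$ by intersecting with halfspaces in dimension at most $s+1$. By Helly's theorem, at most $s+1$ of these halfspaces determine the least-norm point. Together with $S$, they give a subset of size at most $q$ with the same value of $\psi$.

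On an LP-type problem of dimension at most $q$, Clarkson's reweighting scheme stops after $O(q\log N)$ rounds in expectation [6, 7]. Step 2 is a linear program with $O(s^2)$ variables and $2D+O(s^2)$ constraints. By [6], it reduces to $D\,\mathrm{poly}(s,\log D)$ operations and $\mathrm{poly}(s,\log D)$ programs of size $\mathrm{poly}(s)$. Step 3 has size $\mathrm{poly}(s)$, and Step 4 costs $O(Ns)$. Finally, $\ln N$ and $\ln D$ are at most $s$. □

If every class has at most $n$ positives, all $K$ classifiers are obtained with $K(N+D)\,\mathrm{poly}(\Lambda n)$ operations, plus the small programs. The classes need no communication. By comparison, a single pass of one-versus-all training costs $KND$. When $D\ge N$, our total is at most $ND\,k_p\,\mathrm{poly}(\Lambda n)$, which does not depend on $K$.

## 5 PRACTICAL ISSUES

**Data.** Both models produce dense matrices, so the theorems do not describe unperturbed bag-of-words features. Section 2.2 shows that some assumption is needed. Theorem 3.5 shows that continuity of the distribution alone is not enough.

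**Loss and regularization.** Inequality (5) uses an unpenalized bias, whereas [21] includes the bias in its $\ell_2$ term. Our dual sparsity bounds concern the hinge and max-margin losses. For arbitrary covariance, we have treated only the maximum-margin problem (3).

**Constants.** We have not optimized the constants or the exponent in Theorem 4.1, and we report no experiments. Algorithm 1 is sublinear in $ND$ for rare classes. For frequent classes, a standard solver remains preferable.
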